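# A Short Proof of Everywhere Sparsity for Minimum Energy Data Gathering and Aggregation in Sensor Networks

Claude

*Autonomous unpublished manuscript*

The M²EDA problem asks for link capacities in a wireless sensor network that meet a demand on every directed cut and minimize the largest energy spent by a sensor. Kalpakis [2010] showed that, for crossing supermodular demands, every basic feasible solution of its linear relaxation uses at most $4|X|$ links within each set $X$ of nodes. Rounding then gives an equally sparse integral solution within a factor $1+4n/\rho_{\min}$ of the optimum, where $n$ is the number of nodes and $\rho_{\min}$ is the least positive demand.

We give a short, self-contained proof of this theorem for all crossing supermodular demands. The proof consists of one induction, driven by one inequality, followed by a count of equations. It needs no spanning lemma for cross-free families, and it treats all sets $X$ alike.

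If, in addition, only cuts containing the base station have positive demand, as in data gathering, the same proof lowers the constant from 4 to 3.

Categories and Subject Descriptors: C.2.1 [**Computer-Communication Networks**]: Network Architecture and Design; G.2.2 [**Discrete Mathematics**]: Graph Theory.

General Terms: Algorithms, Theory.

Additional Key Words and Phrases: crossing supermodular demands, extreme points, in-network aggregation, sparsity, tight cuts.

## 1. INTRODUCTION

In each round of data gathering with in-network aggregation, a sensor merges the packets it receives with its own reading and forwards one packet toward the base station. Kalpakis et al. [2003] reduced the planning of $T$ such rounds to a network design problem: assign capacities to the links so that every directed cut separating a sensor from the base station has capacity at least $T$. Maximizing $T$ under energy budgets is the MLDA problem; see also [Stanford and Tongngam 2006; Kalpakis and Tang 2009]. Minimizing the largest energy consumption, for a given $T$ or for more general cut demands, is the M²EDA problem.

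The main theorem of [Kalpakis 2010] (Theorem 4.7, with its rounding consequence, Theorem 4.8) concerns M²EDA with crossing supermodular demands. It says that basic feasible solutions are *everywhere sparse*: at most $4|X|$ links of positive capacity lie within any node set $X$. Its proof follows Goemans [2006] and the uncrossing method of Jain [2001], and has four steps.

1. The intersection and union of crossing tight cuts are tight, and the four constraint vectors satisfy a linear identity.
2. A maximal cross-free family of tight cuts spans all the tight cut constraints.
3. A cross-free family has linear size.
4. A second rank computation, on a submatrix, transfers the bound to $X$.

Recent treatments of directed cut polyhedra also uncross the tight constraints. Belgi and Nutov [2026, Section 5] do so with a strictly concave potential. Hajiaghayi and Yun [2026, Lemma 3.1] uncross, count bipartitions, and bound the rank added by reversing cuts. They obtain at most $3n-4$ fractional edges in a cut polyhedron without energy constraints, the bound that Goemans [2006] gave for the support in the asymmetric traveling salesman relaxation.

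We show directly that a perturbed solution stays *feasible*, and never ask which constraints span the others. Steps 1, 2 and 4 are then unnecessary. What remains is an induction of the kind needed for step 3 alone, with one inequality added. This paper contributes the following.

—We prove the bound $4|X|$, and the approximation factor $1+4n/\rho_{\min}$, for all crossing supermodular demands. The sparsity proof is Lemma 4.1 and Theorem 4.2, and it relies on no cited result.

—From the same lemma we obtain $3|X|$ and $1+3n/\rho_{\min}$ for crossing supermodular demands that are positive only on cuts containing the base station.

—We obtain the corresponding result for MLDA without a reduction between the two problems.

The ingredients have precedents. Induction by contracting each side of a tight cut comes from matching theory [Edmonds et al. 1982; Schrijver 1983]. Inequality (3) below, by which a cut met with equality makes the cuts crossing it redundant, is the usual uncrossing inequality. Belgi and Nutov [2026, Lemma 7] use it in this form for rounding. Using flow conservation to count a cut and its reverse only once is the idea behind the $3n-4$ bounds above. The rounding argument is that of [Kalpakis 2010]. Our contribution is to combine the first three ideas into a proof that avoids the spanning argument.

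Section 2 fixes notation and Section 3 states the linear programs. Section 4 proves the main theorem, Section 5 treats MLDA, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Cuts and demands

Let $G=(V,E)$ be a digraph with $E\subseteq V\times V$ and $n=|V|$. A *cut* is any set $S\subseteq V$. For $\mathbf x\in\mathbb R^E$, let $x(S)$ be the sum of $x_{ij}$ over the edges entering $S$, that is, those with $i\notin S$ and $j\in S$. If $\mathbf y\ge\mathbf 0$, then for all cuts $R,S$,

$$y(R)+y(S)\ \ge\ y(R\cup S)+y(R\cap S). \tag{1}$$

Indeed, an edge between $R-S$ and $S-R$ is counted only on the left, and every other edge is counted equally often on both sides.

A cut *splits* a set if it contains some but not all of its elements. Two cuts $R,S$ *cross* if $R$ splits both $S$ and $V-S$. A demand function $\rho:2^V\to\mathbb R$ is *crossing supermodular* if, whenever $R$ and $S$ cross,

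$$\rho(R)+\rho(S)\ \le\ \rho(R\cup S)+\rho(R\cap S). \tag{2}$$

A vector $\mathbf y$ *respects* $S$ if $y(S)\ge\rho(S)$. When some demand is positive, $\rho_{\min}$ denotes the least positive demand.

### 2.2 The sensor network model

One node $b$ is the base station. Under edge capacities $\mathbf c$, node $i$ spends energy

$$\mu_i(\mathbf c)=\sum_{ij\in E}\tau_{ij}c_{ij}+\sum_{ji\in E}r_i c_{ji},$$

where the transmit and receive costs $\tau_{ij},r_i$ are non-negative, and are zero for $i=b$. Thus $\mu_i$ is linear and involves only the edges incident to $i$. We write $\mu_{\max}(\mathbf c)=\max_i\mu_i(\mathbf c)$.

A demand function is *rooted* if every cut of positive demand contains $b$. Gathering data for $T$ rounds corresponds to the rooted demand $\rho_{b,T}$, which equals $T$ if $b\in S\ne V$ and $0$ otherwise. It is crossing supermodular. If $R$ and $S$ cross, none of the four sets in (2) is $V$, and $b$ lies in equally many sets on each side.

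## 3. LINEAR PROGRAMS FOR THE M²EDA AND MLDA PROBLEMS

For a demand function $\rho$ and energy budgets $\boldsymbol\epsilon$, let

$$P(\rho,\boldsymbol\epsilon)=\{\mathbf c\ge\mathbf 0:\ c(S)\ge\rho(S)\ \ \forall S\subseteq V,\quad \mu_i(\mathbf c)\le\epsilon_i\ \ \forall i\in V\}.$$

The linear relaxations of M²EDA and MLDA are, respectively,

$$\text{LP1:}\quad \min\ \mu\quad\text{such that}\quad \mathbf c\in P(\rho,\mu\mathbf 1),$$

$$\text{LP2:}\quad \max\ T\quad\text{such that}\quad \mathbf c\in P(\rho_{b,T},\boldsymbol\epsilon),\ \ T\ge0.$$

The problems themselves require $\mathbf c$ to be integral. A *basic feasible solution* (bfs) is an extreme point of the feasible region. An extreme point remains extreme when one coordinate is held fixed. Hence, in any bfs $\langle\mu,\mathbf c\rangle$ of LP1 or $\langle T,\mathbf c\rangle$ of LP2, the vector $\mathbf c$ is an extreme point of the corresponding polyhedron $P$.

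## 4. BASIC SOLUTIONS OF M²EDA ARE EVERYWHERE SPARSE

Throughout this section $\rho$ is crossing supermodular. We find fewer than $4|X|$ homogeneous linear equations such that any small change of the positive capacities within $X$ that satisfies them preserves feasibility. An extreme point cannot have more positive capacities within $X$ than there are equations.

### 4.1 A few cuts protect all the others

Fix $\mathbf c\in P(\rho,\boldsymbol\epsilon)$ and $X\subseteq V$. A cut $S$ is *tight* if $c(S)=\rho(S)>0$. Let $F$ be the set of edges of positive capacity with both ends in $X$, and regard $\mathbb R^F$ as the vectors of $\mathbb R^E$ that vanish outside $F$. Every $\mathbf x\in\mathbb R^F$ satisfies $x(S)=x(S\cap X)$ and $x(\emptyset)=x(X)=0$. We need three definitions.

—A vector $\mathbf x\in\mathbb R^F$ is *small* if $\mathbf c+\mathbf x$ is non-negative and respects every cut that is not tight. All vectors of $\mathbb R^F$ close enough to $\mathbf 0$ are small, because $\mathbf c$ is positive on $F$, and a cut that is not tight has $c(S)>\rho(S)$ or $\rho(S)\le0$.

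—A vector $\mathbf x\in\mathbb R^F$ is *neutral on* $A\subseteq X$ if $x(S)=0$ for every tight cut $S$ with $S\cap X\in\{A,X-A\}$. Being neutral on $A$ is the same as being neutral on $X-A$.

—For a partition $\mathcal P$ of $X$, a *$\mathcal P$-cut* is a cut $S\subseteq V$ that splits no block of $\mathcal P$.

**LEMMA 4.1.** *For every partition $\mathcal P$ of $X$ into $m\ge3$ blocks there is a family $\mathcal L$ of at most $m-3$ subsets of $X$ with the following property. If $\mathbf x$ is small and is neutral on every member of $\mathcal P\cup\mathcal L$, then $\mathbf y=\mathbf c+\mathbf x$ respects every $\mathcal P$-cut.*

PROOF. We use induction on $m$. Suppose first that every tight $\mathcal P$-cut contains at most one block or misses at most one block, as is always the case for $m=3$. Take $\mathcal L=\emptyset$. For each tight $\mathcal P$-cut $S$, either $S\cap X$ or $X-S$ is empty or a block, so $x(S)=0$ and $\mathbf y$ respects $S$. The other $\mathcal P$-cuts are respected because $\mathbf x$ is small.

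Otherwise, some tight $\mathcal P$-cut $S$ contains $p\ge2$ blocks and misses $q\ge2$ blocks, where $p+q=m$. Form $\mathcal P_1$ from $\mathcal P$ by merging the blocks inside $S$ into the single block $S\cap X$. Form $\mathcal P_2$ from $\mathcal P$ by merging the blocks outside $S$ into the single block $X-S$. These partitions have $q+1$ and $p+1$ blocks, both between $3$ and $m-1$, so induction gives families $\mathcal L_1$ and $\mathcal L_2$. Put

$$\mathcal L=\mathcal L_1\cup\mathcal L_2\cup\{S\cap X\},\qquad\text{so that}\qquad |\mathcal L|\le(q-2)+(p-2)+1=m-3.$$

Let $\mathbf x$ be small and neutral on every member of $\mathcal P\cup\mathcal L$. Then $y(S)=\rho(S)$. Also, $\mathbf x$ is neutral on both merged blocks, so by induction $\mathbf y$ respects all $\mathcal P_1$-cuts and all $\mathcal P_2$-cuts.

Any remaining $\mathcal P$-cut $R$ splits both $S\cap X$ and $X-S$, and therefore crosses $S$. Since $R\cup S$ is a $\mathcal P_1$-cut and $R\cap S$ is a $\mathcal P_2$-cut, (1) and (2) give

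$$y(R)\ \ge\ y(R\cup S)+y(R\cap S)-y(S)\ \ge\ \rho(R\cup S)+\rho(R\cap S)-\rho(S)\ \ge\ \rho(R). \tag{3}$$

Thus $\mathbf y$ respects $R$ as well. ■

### 4.2 Extreme points have few edges within every set

**THEOREM 4.2.** *Let $\rho$ be crossing supermodular, and let $\mathbf c$ be an extreme point of $P(\rho,\boldsymbol\epsilon)$; in particular, $\mathbf c$ may come from any bfs of LP1. Then every non-empty $X\subseteq V$ contains at most $4|X|-3$ edges of positive capacity.*

PROOF. Let $k=|X|$. If $k\le2$, then $|F|\le k^2\le4k-3$. For $k\ge3$, apply Lemma 4.1 to the partition $\mathcal P$ of $X$ into singletons, for which every cut is a $\mathcal P$-cut. Consider the following system of at most $3k+(k-3)$ homogeneous equations in $\mathbf x\in\mathbb R^F$:

$$x(\{i\})=0,\quad x(X-\{i\})=0,\quad \mu_i(\mathbf x)=0\quad(i\in X),\qquad\quad x(A)=0\quad(A\in\mathcal L).$$

If $|F|>4k-3$, the system has a solution $\mathbf x\ne\mathbf 0$. Scale it so that $\mathbf x$ and $-\mathbf x$ are both small.

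The numbers $x(\{i\})$ and $x(X-\{i\})$ are the inflow and outflow of $\mathbf x$ at node $i$. Summing their difference over any $A\subseteq X$ cancels the edges within $A$, so

$$x(A)-x(X-A)=\sum_{i\in A}\bigl(x(\{i\})-x(X-\{i\})\bigr)=0.$$

Hence $x(A)=x(X-A)=0$ for every $A\in\mathcal P\cup\mathcal L$, and $\pm\mathbf x$ are neutral on these sets. By Lemma 4.1, the non-negative vectors $\mathbf c\pm\mathbf x$ respect every cut. No node's energy changes, since the nodes outside $X$ meet no edge of $F$. Therefore $\mathbf c\pm\mathbf x\in P(\rho,\boldsymbol\epsilon)$, which contradicts the extremality of $\mathbf c$. ■

This proves Theorem 4.7 of [Kalpakis 2010]. For rooted demands only one side of each bipartition matters, which saves a further equation per node.

**THEOREM 4.3.** *If $\rho$ in Theorem 4.2 is also rooted, then every non-empty $X\subseteq V$ contains at most $3|X|-1$ edges of positive capacity.*

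PROOF. As before we may assume $k=|X|\ge3$. Apply Lemma 4.1 with $Y=X\cup\{b\}$ in place of $X$, and with $\mathcal P$ the partition of $Y$ into singletons. Then $|\mathcal P\cup\mathcal L|\le2|Y|-3\le2k-1$.

For $A\in\mathcal P\cup\mathcal L$, let $A'$ be whichever of $A$ and $Y-A$ contains $b$. Every tight cut contains $b$, so the single equation $x(A')=0$ makes $\pm\mathbf x$ neutral on $A$. Impose these equations, and $\mu_i(\mathbf x)=0$ for $i\in X$, on vectors supported on the positive-capacity edges within $X$. If there are more than $3k-1$ such edges, there is a solution $\mathbf x\ne\mathbf 0$ with $\pm\mathbf x$ small. Then $\mathbf c\pm\mathbf x\in P(\rho,\boldsymbol\epsilon)$ as before, a contradiction. ■

*Remark.* The count in [Kalpakis 2010] uses the assertion that no singleton other than $\{b\}$ is a tight cut. This holds for rooted demands, but not for all crossing supermodular ones. For example, take a directed cycle with unit capacities and demand 1 on every non-empty proper cut. Theorem 4.2 needs no such assumption. An intermediate step of that paper, Lemma 4.6, states the constant 3 for proper subsets $X$. We claim that constant only for rooted demands, but for all $X$.

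### 4.3 Rounding to integral solutions

We now recover Theorem 4.8 of [Kalpakis 2010]. As in the proof given there, the fractional solution is scaled up before it is rounded down.

**THEOREM 4.4.** *Let $\rho$ be crossing supermodular with some positive value, and let $\langle\mu,\mathbf c\rangle$ be an optimal bfs of LP1. Put $\kappa=4$, or $\kappa=3$ if $\rho$ is rooted, and let $\alpha=1+\kappa n/\rho_{\min}$. Then $\hat{\mathbf c}=\lfloor\alpha\mathbf c\rfloor$ is a feasible integral solution of M²EDA whose value is within a factor $\alpha$ of the optimum. It has at most $\kappa|X|$ edges of positive capacity within every $X\subseteq V$.*

PROOF. The support of $\hat{\mathbf c}$ lies in that of $\mathbf c$, so sparsity follows from Theorems 4.2 and 4.3. Rounding loses less than one unit on each of at most $\kappa n$ edges. Hence every cut $S$ of positive demand has

$$\hat c(S)\ \ge\ \alpha\rho(S)-\kappa n\ =\ \rho(S)+\kappa n\Bigl(\frac{\rho(S)}{\rho_{\min}}-1\Bigr)\ \ge\ \rho(S).$$

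The other cuts are respected because $\hat{\mathbf c}\ge\mathbf 0$. Finally, $\mu_{\max}(\hat{\mathbf c})\le\alpha\mu$, and $\mu$ is a lower bound on the integral optimum. ■

For the demand $\rho_{b,T}$ with $T>0$, the factor is $1+3n/T$. For this demand, the cutting-plane algorithm ALGM²EDA of [Kalpakis 2010] returns an optimal bfs of a relaxation of LP1 that is feasible for LP1. Such a point is an optimal bfs of LP1, so Theorem 4.4 applies to the output of that algorithm.

## 5. EVERYWHERE SPARSE INTEGRAL SOLUTIONS FOR MLDA

Theorem 4.3 allows arbitrary energy budgets, so it applies directly to LP2. This gives Theorem 7.2 of [Kalpakis 2010] with 3 in place of 4.

**THEOREM 5.1.** *Let $\langle T,\mathbf c\rangle$ be an optimal bfs of LP2. Both $\mathbf c$ and $\lfloor\mathbf c\rfloor$ have at most $3|X|$ edges of positive capacity within every $X\subseteq V$. If $T\ge3n$, then $\lfloor\mathbf c\rfloor$ is an integral solution of MLDA whose lifetime is at least $1-3n/T$ times the optimum.*

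PROOF. The vector $\mathbf c$ is an extreme point of $P(\rho_{b,T},\boldsymbol\epsilon)$, and $\rho_{b,T}$ is rooted and crossing supermodular. Sparsity therefore follows from Theorem 4.3. Rounding down increases no node's energy and lowers the capacity of each cut by at most $3n$. Hence $\lfloor\mathbf c\rfloor$ supports lifetime $\lceil T-3n\rceil$, while no solution has lifetime above $T$. ■

## 6. CONCLUSIONS

For crossing supermodular demands, everywhere sparsity follows from one observation: as long as a cut is kept tight, the cuts that cross it need not be checked. Applying this recursively on both sides of the cut shows that, within a set of $k\ge3$ nodes, a small perturbation stays feasible once it preserves $k$ inflows, $k$ outflows, $k$ energies, and at most $k-3$ further cut capacities. These four groups of equations account for the constant 4. For rooted demands the inflow equations at the sensors are unnecessary, and the constant becomes 3.
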